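# The Depth Cost of High-Precision Least Squares in Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how deep a sequence model must be to solve least squares when its sequence mixer reads finite-precision inputs. Our only assumption is that each token passes $S$ bits to the mixer per layer. This covers softmax attention, linear attention and gated convolutions, with arbitrary exact computation inside each token. Consider $N$ equations in $D$ unknowns, and let $q=S/D$. First, on standard Gaussian prompts, the best $L$-layer model obtains $(1+o(1))\,qL(L+1)/2$ correct bits when $q\gg\log N$ and $L\ll D$. Second, for $N=\Theta(D)$ and $q$ at least logarithmic, even constant accuracy at condition number $\kappa$ requires $\Omega(\log\kappa/q)$ layers. Iterative refinement attains both bounds. In this range, and up to depth of order $D$, the optimal depth for error $\varepsilon$ is therefore
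$$\Theta\Big(1+\frac{\log\kappa}{q}+\sqrt{\frac{\log(1/\varepsilon)}{q}}\Big).$$

## 1 Introduction

A least squares solver is judged by how many digits it returns and by the range of problems on which it returns them. Liu et al. (2025) call these requirements *machine precision* and *numerical generality*, and ask whether sequence models can meet them. They observe that the accuracy of trained Transformers saturates with depth, and they train polynomial architectures that run gradient descent almost to floating-point accuracy.

This raises the question of what *any* architecture can achieve at a given depth. In exact arithmetic, attention can implement Newton's iteration, doubling the number of correct digits every few layers (Giannou et al., 2024). That construction moves real numbers between tokens, whereas an implementation moves finitely many bits. The usual bottleneck arguments do not measure the resulting loss, because a model of width $D$ can already exchange a rounded copy of the entire design matrix in each layer.

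We measure this loss in three results.

- **Precision grows quadratically with depth.** On Gaussian prompts, no model obtains more than about $q(1+2+\dots+L)$ correct bits. The number of in-context examples enters only through a logarithm.
- **Ill-conditioning costs linear depth.** With $O(D)$ examples, reaching even a fixed accuracy requires $\Omega(\log\kappa/q)$ layers. Up to a constant, this is the time needed to transmit every matrix entry to precision $1/\kappa$.
- **Iterative refinement is optimal.** It matches the first bound with the same leading constant, and the second up to a constant factor.

The two requirements thus have different costs. Quadrupling the number of digits requested doubles the depth, while quadrupling the number of digits in $\kappa$ quadruples it.

## 2 Least squares with finite-precision sequence mixing

### 2.1 Problem formulation and related work

The prompt is a consistent system $Ax=b$ with $A\in\mathbb R^{N\times D}$. Token $i$ holds the equation $(a_i,b_i)$ exactly. We write $\log$ for $\log_2$.

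**Definition 2.1.** In layer $\ell=1,\dots,L$ of an *$(L,S)$-model*, token $i$ emits a message
$$m_{i,\ell}=f_{i,\ell}(a_i,b_i,m_{<\ell})\in\{0,1\}^S,$$
where $m_{<\ell}$ lists all messages from earlier layers. The output $\hat x$ is a function of all the messages. The functions are arbitrary Borel maps.

**Architectures covered.** A width-$W$ Transformer with $p$-bit queries, keys and values has $S=3Wp$. A BaseConv model with $p$-bit convolution inputs has $S=Wp$. Weights, residual streams, MLPs, normalization, softmax and accumulation may all be exact. In a looped model, $L$ counts layer applications.

The output is read from a token that holds no data. Such tokens compute functions of the messages and cost nothing in Definition 2.1. In particular, our lower bounds hold for an $L$-layer decoder with an arbitrarily long chain of thought.

**Measuring precision.** A *Gaussian prompt* has independent $N(0,1)$ entries in $A$ and $x$, as in Garg et al. (2022). Its number of correct bits is
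$$\operatorname{acc}=\log\big(\sqrt D/\|\hat x-x\|\big),$$
so the MSE is $4^{-\operatorname{acc}}$.

**Measuring generality.** Let $\mathcal K_\kappa$ be the set of consistent systems with $\|x\|\le1$ and all singular values of $A$ in $[1/\kappa,1]$. Let $L^*(\kappa,\varepsilon)$ be the least $L$ for which some $(L,S)$-model has $\|\hat x-x\|\le\varepsilon$ throughout $\mathcal K_\kappa$.

**Earlier lower bounds.** Liu et al. (2025) show that exact causal gradient computation needs $\Omega(D^2)$ state. Arjevani and Shamir (2015) prove round lower bounds for distributed optimization under a structural assumption on the algorithm, and ask for multi-round bounds without it. We give such bounds for machines that hold one equation each, including when communication far exceeds $D^2$ bits. Appendix A gives further comparisons and the sources of our techniques.

### 2.2 Outline of this work

Section 3 treats precision and Section 4 treats generality. Formal statements and complete proofs are in Appendix B.

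## 3 Precision grows quadratically with depth

### 3.1 Finite-precision mixers cannot sustain Newton's rate

**Theorem 3.1** (Informal statement of Theorem B.3). *On a Gaussian prompt, every $(L,S)$-model satisfies, with probability at least $0.9$,*
$$\operatorname{acc}\le\frac{L(L+1)}2\cdot\frac S{D-1}+O(L\log(NL)).$$

Suppose $x$ is still uncertain at scale $r$ when layer $\ell$ begins. By the end of that layer, a token has emitted $\ell S$ bits. A Fourier estimate shows that the distribution of those bits barely responds to changes in $x$ much smaller than $r2^{-\ell S/(D-1)}$. We apply this estimate at successively finer scales. A coupling ensures that the errors add across tokens and layers, even though the messages are adaptive.

### 3.2 Iterative refinement attains the limit

In each layer, let every token send about $q$ more bits of each entry of its row, together with its current residual. Correct the iterate by solving with the rounded matrix. Layer $\ell$ then gains about $\ell q$ bits.

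**Theorem 3.2** (Informal statement of Corollary B.8). *If $N\ge2D$, $q\gg\log N$ and $L\ll D$, the optimal accuracy on Gaussian prompts is $(1+o(1))\,qL(L+1)/2$ bits.*

## 4 Ill-conditioning costs linear depth

### 4.1 The threshold of iterative refinement cannot be avoided

The refinement above starts to contract only once the matrix is known to about $\log\kappa$ bits per entry. One might hope to skip this phase with a better encoding, since the answer contains only $D$ numbers. We show that no encoding does so at small depth.

**Theorem 4.1** (Informal statement of Theorem B.4). *Every model with error at most $1/200$ on $\mathcal K_\kappa$ has depth*
$$L=\Omega\Big(\min\Big\{\frac DN\cdot\frac{\log\kappa}q,\ \frac{\log\kappa}{\log(N\log\kappa)}\Big\}\Big).$$

The hard rows lie close to a hidden subspace, and the answer depends on their small offsets from it. We prove that any possible history of a token is sensitive to its offset in only a fraction of the directions. The other directions act as noise. This cuts the gain per layer from $\ell q$ bits to a logarithmic number.

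### 4.2 The optimal depth

**Theorem 4.2** (Informal statement of Corollary B.9). *For $N=\Theta(D)$, $q$ at least logarithmic, and depth up to order $D$,*
$$L^*(\kappa,\varepsilon)=\Theta\Big(1+\frac{\log\kappa}q+\sqrt{\frac{\log(1/\varepsilon)}q}\Big).$$

## 5 Discussion and Limitations

Our lower bounds hold for all weights, so no training procedure can overcome them. They matter when the target accuracy or the condition number exceeds what one layer can transmit, as in mixed-precision inference. They do not explain the saturation in the small `float32` experiments of Liu et al. (2025), where one layer can transmit the whole input.

The matching construction uses an unrestricted mixer. It shows that the bounds are optimal for Definition 2.1, but a particular architecture may need more layers. We do not determine the leading constant when $q=O(\log N)$, or whether the factor $D/N$ in Theorem 4.1 is necessary. Our proofs also use the fact that each token holds one equation, so they do not give two-party communication bounds.

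# Appendix

Appendix A discusses related work. Appendix B contains the formal results and their proofs.

## A Extended background

**Communication and queries.** Vempala et al. (2020) determine the communication needed to solve integer systems exactly. Ghadiri et al. (2024) give upper and lower bounds on total communication for high-accuracy regression in the coordinator model. Dereziński et al. (2026) prove $\Omega(\kappa\log(1/\varepsilon))$ lower bounds for matrix-vector algorithms. Our results concern the tradeoff between rounds and bits for arbitrary messages. Communication is an established tool for studying Transformers (Sanford et al., 2024), and Chakrabarti et al. (2026) study how precision affects their expressivity.

**Memory and precision.** Dagan et al. (2019) prove quadratic memory bounds for one-pass regression. Sharan et al. (2019) show that limited memory slows convergence on fresh Gaussian samples. OpenAI (2026) strengthens their bound to $\Omega(D\log(1/\varepsilon))$ samples for $O(D^2)$ bits of memory. In those models an equation is seen once. Here it can be consulted in every layer, and all messages are retained.

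**Sources of the techniques.** Iterative refinement is classical (Wilkinson, 1963; Moler, 1967), as is its use with varying precision (Kiełbasiński, 1981). Lemma B.2 adapts the Fourier approach to smoothness of projections (Kaufman, 1968; Peres and Schlag, 2000). Ghadiri et al. (2024) use the related spherical Radon transform in a precision lower bound.

Chen and Grossman (2019) hide a linear map in the rows of a broadcast protocol over $\mathbb F_2$ and analyze the messages one at a time. Our hard distribution is a noisy real analogue of theirs. Using high moments to obtain probabilities exponentially small in $D^2$ follows Raz (2017) and Sharan et al. (2019).

## B Theoretical results

### B.1 Notation

The letters $c$ and $C$ denote positive absolute constants, and $\gamma_n$ is the standard Gaussian density on $\mathbb R^n$. Our Fourier transform is $\hat f(\xi)=\int f(z)e^{-i\xi\cdot z}dz$. The lower bounds are distributional, so they extend to randomized models by conditioning on the seed.

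We use three standard facts.

- A centered Gaussian vector $Z$ satisfies $\Pr(\|Z+a\|\le s)\le\Pr(\|Z\|\le s)$ for every $a$ (Anderson, 1955).
- An $n\times n$ standard Gaussian matrix satisfies $\Pr(\sigma_{\min}\le s/\sqrt n)\le Cs$ (Edelman, 1988).
- For $N\ge D$, all singular values of an $N\times D$ standard Gaussian matrix lie within $\sqrt D+s$ of $\sqrt N$, except with probability $2e^{-s^2/2}$ (Davidson and Szarek, 2001).

**Cells.** A token $i$ and a string of messages $m_{\le\ell}$ determine the *cell*
$$\{z:\ f_{i,j}(z,m_{<j})=m_{i,j}\text{ for all }j\le\ell\}.$$
A model has at most $2N2^{NLS}$ cells, and they do not depend on the input distribution. For independent tokens, the probability of a complete transcript is the product of the probabilities of its $N$ cells.

**Smoothing.** Fix a real even Schwartz function $\chi$ with $0\le\hat\chi\le1$, such that $\hat\chi=1$ on $[-1,1]$ and $\hat\chi=0$ outside $[-2,2]$. Put $\chi_\Omega(s)=\Omega\chi(\Omega s)$. For $h:\mathbb R^n\times\mathbb R\to\mathbb R$ and $g\sim\gamma_n$, define
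$$Th(w)=\mathbb E_g\,h(g,g\cdot w),\qquad T_\Omega h(w)=\mathbb E_g\int h(g,b)\,\chi_\Omega(g\cdot w-b)\,db.$$

### B.2 A model can be analyzed one token and one scale at a time

Let $\zeta=(\zeta_1,\dots,\zeta_{L+1})$ consist of independent random vectors. For scales $r_j>0$, put
$$w^{(\ell)}=\sum_{j\le\ell}r_j\zeta_j,\qquad w=w^{(L+1)}.$$
Suppose that, given $\zeta$, the tokens are independent and token $i$ has law $\mu_{i,w}$. Let $\Pi$ be the transcript.

**Lemma B.1.** *Suppose that for every $i$ and every $\ell\le L$,*
$$\mathbb E\Big[\max_{\mathcal P}\ \mathbb E\Big(\sum_{\mathcal A\in\mathcal P}\big|\mu_{i,w}(\mathcal A)-\mu_{i,w^{(\ell)}}(\mathcal A)\big|\ \Big|\ \zeta_{<\ell}\Big)\Big]\le\eta,\tag{1}$$
*where $\mathcal P$ ranges over partitions of the token space into at most $2^{\ell S}$ cells. Then there is a transcript $\Pi^*$, determined by $\zeta_{\le L}$ and independent seeds, such that $(\zeta,\Pi)$ and $(\zeta,\Pi^*)$ are within total variation distance $NL\eta$.*

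*Proof.* We generate $\Pi^*$ layer by layer. At layer $\ell$, the earlier messages determine token $i$'s current cell $\mathcal A$, initially the whole space. They also determine its subdivision into cells $\mathcal A^m$ for $m\in\{0,1\}^S$. Define
$$P(m)=\frac{\mu_{i,w}(\mathcal A^m)}{\mu_{i,w}(\mathcal A)},\qquad P^*(m)=\frac{\mu_{i,w^{(\ell)}}(\mathcal A^m)}{\mu_{i,w^{(\ell)}}(\mathcal A)},$$
using the uniform law when a denominator vanishes. The token samples its message from $P^*$ with a fresh seed. A separate coin marks the sample *accepted* with probability $\min\{1,P(m)/P^*(m)\}$. The marks do not affect later messages.

Given $\zeta$, the probability of producing a specified transcript with every sample accepted is $\prod\min\{P,P^*\}$. This is at most its probability under $\Pi$ and at most its probability under $\Pi^*$. Hence the total variation distance is at most the probability that some sample is rejected.

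Fix $i$ and $\ell$, and condition on $\zeta$ and on the other tokens' seeds. Their messages are now functions of token $i$'s earlier messages. The $2^{\ell S}$ possible histories of token $i$ therefore define a partition $\mathcal P$ into cells. This partition involves the other tokens' messages only before layer $\ell$. It is thus determined by $\zeta_{<\ell}$ and their seeds.

Token $i$ reaches a cell $\mathcal A$ after layer $\ell-1$, with all its own samples accepted, with probability at most $\mu_{i,w}(\mathcal A)$. It is then rejected with probability
$$\tfrac12\|P-P^*\|_1\le\frac1{\mu_{i,w}(\mathcal A)}\sum_m\big|\mu_{i,w}(\mathcal A^m)-\mu_{i,w^{(\ell)}}(\mathcal A^m)\big|.$$
Summing over $\mathcal A$ and applying (1), its first rejection occurs at layer $\ell$ with probability at most $\eta$. Now sum over $i$ and $\ell$. ∎

### B.3 Short messages are insensitive to high frequencies

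**Lemma B.2.** *Let $n\ge2$ and $0<\delta<1$. Let $h_1,\dots,h_K\ge0$ be Borel functions with $\sum_jh_j\le1$. Let $w\sim N(w^\circ,r'^2I_n)$, where $r\le r'\le2r$. If $r\Omega\ge2\delta^{-3}K^{1/(n-1)}$, then*
$$\sum_j\mathbb E\,|Th_j(w)-T_\Omega h_j(w)|\le C\delta.$$

*Proof.* Replacing $h_j(g,b)$ by $h_j(g,b+g\cdot w^\circ)$, we may assume $w^\circ=0$. Put $\beta=r\sqrt n/\delta$ and $\phi_j=h_j\mathbf 1_{|b|\le\beta}$. Since $\sum_j(h_j-\phi_j)\le|b|/\beta$, the discarded parts contribute at most
$$C(\mathbb E\|w\|+1/\Omega)/\beta\le C\delta.$$
The remaining parts satisfy $\sum_j\|\phi_j\|^2\le2\beta$ in $L^2(\gamma_n\otimes db)$.

The density of $w$ is at most $(2\pi r^2)^{-n/2}$, and $\gamma_n\le(2\pi)^{-n/2}$. For any $f\in L^2(\gamma_n)$ and $\omega\neq0$, Plancherel's theorem therefore gives
$$\mathbb E_w\big|\mathbb E_gf(g)e^{i\omega g\cdot w}\big|^2\le(2\pi r^2)^{-n/2}\Big(\frac{2\pi}{|\omega|}\Big)^n\int|f|^2\gamma_n^2\le(r|\omega|)^{-n}\,\mathbb E|f(g)|^2.\tag{2}$$

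For Schwartz $\phi$, let $\tilde\phi$ be its Fourier transform in $b$. Then
$$T\phi(w)-T_\Omega\phi(w)=\frac1{2\pi}\int\big(1-\hat\chi(\omega/\Omega)\big)\,\mathbb E_g\big[\tilde\phi(g,\omega)e^{i\omega g\cdot w}\big]\,d\omega.$$
Only $|\omega|\ge\Omega$ contributes. By (2), Cauchy–Schwarz and Plancherel,
$$\mathbb E|T\phi(w)-T_\Omega\phi(w)|\le\big(\Omega(r\Omega)^{-n}\big)^{1/2}\|\phi\|.$$

This inequality extends to all $\phi\in L^2(\gamma_n\otimes db)$ by density. Indeed, convolution with $\chi_\Omega$ is bounded on this space. Also, $(g,g\cdot w)$ has a square-integrable density with respect to $\gamma_n\otimes db$, because $\mathbb E\|g\|^{-1}<\infty$.

Summing over $j$, the functions $\phi_j$ contribute at most
$$\big(2K\beta\,\Omega(r\Omega)^{-n}\big)^{1/2}=\big(2K\sqrt n\,\delta^{-1}(r\Omega)^{-(n-1)}\big)^{1/2}\le\sqrt2\,\delta.\qquad∎$$

**Theorem B.3.** *Let $N\ge D\ge2$. On a Gaussian prompt, every $(L,S)$-model satisfies, with probability at least $0.9$,*
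$$\operatorname{acc}\le\frac{L(L+1)S}{2(D-1)}+CL\log(NL).$$

*Proof.* Put $\delta=c_0/(NL)$ for a small absolute constant $c_0$. Define
$$\Omega_\ell=\frac{2\delta^{-3}\,2^{\ell S/(D-1)}}{r_\ell},\qquad r_{\ell+1}=\frac\delta{\Omega_\ell\sqrt D}.$$
Then $r_{\ell+1}\le r_\ell/2$. Choose $r_1\in[1/2,1]$ so that $\sum_{j\le L+1}r_j^2=1$. With independent $\zeta_j\sim\gamma_D$, the vector $x=w$ is standard Gaussian.

Fix $\ell$, the values $\zeta_{<\ell}$, and a partition into at most $2^{\ell S}$ cells with indicators $h_j$. Both $w$ and $w^{(\ell)}$ satisfy the hypotheses of Lemma B.2 with $r=r_\ell$ and $\Omega=\Omega_\ell$. Moreover,
$$\sum_j\big|T_{\Omega_\ell}h_j(w)-T_{\Omega_\ell}h_j(w^{(\ell)})\big|\le\Omega_\ell\|\chi'\|_1\,\mathbb E_g|g\cdot(w-w^{(\ell)})|.$$
The right side has expectation at most $C\Omega_\ell r_{\ell+1}\sqrt D=C\delta$. Thus (1) holds with $\eta=C\delta$. For small $c_0$, Lemma B.1 gives total variation distance at most $0.01$.

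Under $\Pi^*$, the vector $\hat x-w^{(L)}$ is independent of $\zeta_{L+1}$. Anderson's inequality gives $\|\hat x-x\|\ge c\,r_{L+1}\sqrt D$ with probability at least $0.99$. Under $\Pi$, the same event has probability at least $0.98$. Finally,
$$r_{L+1}=r_1\Big(\frac{\delta^4}{2\sqrt D}\Big)^L2^{-L(L+1)S/(2(D-1))}.\qquad∎$$

### B.4 Lower bound for ill-conditioned systems

**Theorem B.4.** *There is an absolute constant $c>0$ with the following property. For $N\ge D\ge200$ and $\kappa\ge2$, there is a distribution of consistent systems such that every $(L,S)$-model satisfying*
$$NLS\le cD^2\log\kappa,\qquad L\log(N\log\kappa)\le c\log\kappa\tag{3}$$
*has*
$$\Pr\big[(A,b)\in\mathcal K_\kappa\ \text{ and }\ \|\hat x-x\|>1/200\big]\ge0.9.$$

**The distribution.** Put $M=\kappa^{1/3}$, $n=\lfloor(D-1)/9\rfloor$ and $d=D-1-n$. Then $n\ge D/10$ and $d\ge8n$. Draw the following independently:

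- a standard Gaussian matrix $H\in\mathbb R^{n\times d}$;
- a vector $w\in\mathbb R^n$ with independent coordinates $w_1\sim N(0,1/M)$ and $w_2,\dots,w_n\sim N(0,1)$;
- vectors $u_i\sim\gamma_d$ and $g_i\sim\gamma_n$ for $i<N$.

The equations are
$$a_i=(u_i,\ Hu_i+g_i/M,\ 0),\qquad b_i=g_i\cdot w/M\qquad(i<N),$$
together with the fixed equation $a_N=(0,e_1,-1/M)$, $b_N=0$. Their solution is
$$x=(-H^\top w,\ w,\ Mw_1).$$
At the end we rescale $A$ and $x$ by deterministic constants, which a model can absorb into its functions. Likewise, we identify a token $i<N$ with $(u,y,b)$, where $y=Hu+g/M$ and $b=g\cdot w$.

**Parameters.** With $c_0$ a small absolute constant, set
$$\delta=\frac{c_0}{NL},\qquad Y=\frac D\delta,\qquad\Lambda=\sqrt{24n\ln M},\qquad\vartheta=\frac\delta{\Lambda^2n^3},\qquad k=\lfloor n/2\rfloor.$$
By (3), each of $1/\delta$, $Y$ and $1/\vartheta$ is at most a fixed power of $N\log\kappa$. Also by (3),
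$$(N\log\kappa)^L\le M^{3c},\qquad2^{LS}\le M^{30cn},\qquad2^{NLS}\le M^{300cn^2}.$$
Choosing $c$ small after $c_0$, we may therefore assume that $M\ge CN^4$ and
$$\begin{gathered}(2\pi)^D(2Y)^{n+1}\le M^n,\qquad2N2^{NLS}\le M^{nk}/100,\qquad M^{-1/2}\le\vartheta^L/2,\\2\delta^{-3}2^{LS/(n-2)}\le M^{1/2},\qquad2^{LS}M^{-(n-1)/2}\le\delta.\end{gathered}\tag{4}$$

**Cells are sensitive to few directions.** Let $\mathcal B=\{\|y\|\le Y,\ |b|\le Y\}$. For a cell $\mathcal A$, define
$$\phi_{\mathcal A}(u,y,b)=\gamma_d(u)\mathbf 1_{\mathcal A\cap\mathcal B}(u,y,b),\qquad\psi_{\mathcal A}(z,b)=\int\phi_{\mathcal A}(u,Hu+z,b)\,du.$$
Both functions take values in $[0,1]$ and have integral at most $(2Y)^{n+1}$. Plancherel's theorem, (4) and a change of variables give
$$\|\hat\phi_{\mathcal A}\|_2^2\le M^n,\qquad\|\hat\psi_{\mathcal A}\|_2^2\le M^n,\qquad\hat\psi_{\mathcal A}(\xi,\omega)=\hat\phi_{\mathcal A}(-H^\top\xi,\xi,\omega).\tag{5}$$

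**Lemma B.5.** *With probability at least $0.98$, we have $\|H\|_F\le10D$, and every cell $\mathcal A$ has a subspace $V_{\mathcal A}\subset\mathbb R^n$ of dimension less than $k$ such that*
$$\iint_{\operatorname{dist}(\xi,V_{\mathcal A})>\sqrt M}|\hat\psi_{\mathcal A}(\xi,\omega)|^2\,d\xi\,d\omega\le M^{-2n}.\tag{6}$$

*Proof.* Fix a cell. Let $\mathcal X$ be the set of tuples $(\xi_1,\dots,\xi_k)$ in which each vector is at distance more than $\sqrt M$ from the span of its predecessors. Define
$$I(H)=\int_{\mathcal X}\ \prod_{j=1}^k\Big(\int|\hat\psi_{\mathcal A}(\xi_j,\omega)|^2d\omega\Big)\,d\xi_1\cdots d\xi_k.$$
If no subspace of dimension less than $k$ satisfies (6), then integrating in the order $\xi_k,\dots,\xi_1$ gives $I(H)\ge M^{-2nk}$.

A tuple in $\mathcal X$ has Gram determinant at least $M^k$. Hence the Gaussian vector $(H^\top\xi_1,\dots,H^\top\xi_k)$ has density at most $M^{-dk/2}$. Since $\phi_{\mathcal A}$ does not depend on $H$, Tonelli's theorem and (5) give
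$$\mathbb E\,I(H)\le\big(M^{-d/2}\|\hat\phi_{\mathcal A}\|_2^2\big)^k\le M^{-3nk}.$$
By Markov's inequality, this cell fails with probability at most $M^{-nk}$. By (4), a union bound over all cells costs at most $0.01$. Finally, $\mathbb E\|H\|_F^2\le D^2$, so the norm bound fails with probability at most $0.01$. ∎

Fix an $H$ satisfying Lemma B.5. Let $\zeta_1,\dots,\zeta_L$ be standard Gaussian on $e_1^\perp$, and let $\zeta_{L+1}$ be standard Gaussian on $\mathbb Re_1$. Set $r_\ell=r_1\vartheta^{\ell-1}$ for $\ell\le L$, normalized by $\sum_{\ell\le L}r_\ell^2=1$, and set $r_{L+1}=M^{-1/2}$. Then $w=\sum_jr_j\zeta_j$ has the required law. By (4), $r_{\ell+1}\le\vartheta r_\ell$ for every $\ell\le L$.

**Lemma B.6.** *For this $H$ and these scales, (1) holds with $\eta=C\delta$.*

*Proof.* Token $N$ is constant, so consider $i<N$. Fix $\ell$, the values $\zeta_{<\ell}$, and a partition $\mathcal P$. Write $r=r_\ell$, $w^\circ=w^{(\ell-1)}$ and $w'=w^{(\ell)}$. Put $h_{\mathcal A}(g,b)=\psi_{\mathcal A}(g/M,b)$. Then
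$$\sum_{\mathcal A\in\mathcal P}h_{\mathcal A}\le1,\qquad\mu_{i,v}(\mathcal A\cap\mathcal B)=Th_{\mathcal A}(v)\quad\text{for every }v.$$
Markov's inequality gives $\mu_{i,v}(\mathcal B^c)\le(11D+\|v\|)/Y$. For $v\in\{w,w'\}$, this bound does not depend on $\mathcal P$ and has unconditional mean at most $C\delta$. It remains to compare $Th_{\mathcal A}(w)$ with $Th_{\mathcal A}(w')$.

For each cell, define the random cutoff
$$\Omega_{\mathcal A}=\min\Big\{M,\ \frac1r+\frac\Lambda{\operatorname{dist}(w,V_{\mathcal A})}+\frac\Lambda{\operatorname{dist}(w',V_{\mathcal A})}\Big\}.$$
It is at least $1/r$. We treat three frequency ranges.

*Above $M$.* Let $v\in\{w,w'\}$ and condition on $v_1$. Apply Lemma B.2 in the last $n-1$ coordinates to the functions
$$(g',b)\mapsto\mathbb E_{g_1}h_{\mathcal A}\big((g_1,g'),\,b+g_1v_1\big).$$
Its hypothesis holds by (4), since $rM\ge M^{1/2}$. We obtain
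$$\sum_{\mathcal A}\mathbb E|Th_{\mathcal A}(v)-T_Mh_{\mathcal A}(v)|\le C\delta.\tag{7}$$

*Between $\Omega_{\mathcal A}$ and $M$.* Fix the values of $w$ and $w'$, and drop the subscript $\mathcal A$. There is nothing to bound if $\Omega=M$. Otherwise, for $v\in\{w,w'\}$, Plancherel's theorem gives
$$T_Mh(v)-T_\Omega h(v)=\frac1{(2\pi)^{n+1}}\iint\hat\psi(\xi,\omega)\big(\hat\chi(\omega/M)-\hat\chi(\omega/\Omega)\big)e^{-\|\xi/M+\omega v\|^2/2}\,d\xi\,d\omega.$$
The difference of cutoffs has modulus at most $1$ and is supported on $\Omega\le|\omega|\le2M$.

On the region $\operatorname{dist}(\xi,V)>\sqrt M$, Cauchy–Schwarz and (6) bound the contribution by
$$(2\pi)^{-n-1}\big(M^{-2n}\cdot4M\cdot\pi^{n/2}M^n\big)^{1/2}\le M^{-(n-1)/2}.$$
On the complementary region,
$$\|\xi/M+\omega v\|\ge|\omega|\operatorname{dist}(v,V)-M^{-1/2}\ge\Lambda/2.$$
There the squared Gaussian factor is at most $M^{-3n}e^{-\|\xi/M+\omega v\|^2/2}$. Cauchy–Schwarz and (5) again give the bound $M^{-(n-1)/2}$. Summing over at most $2^{LS}$ cells and using (4),
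$$\sum_{\mathcal A}|T_Mh_{\mathcal A}(v)-T_{\Omega_{\mathcal A}}h_{\mathcal A}(v)|\le2\delta.\tag{8}$$

*Below $\Omega_{\mathcal A}$.* For $\Omega\ge1/r$ we have $|\chi_\Omega'(s)|\le C\Omega^2/(1+s^2/r^2)$. Put $\rho=\max\{\|w-w^\circ\|,\|w'-w^\circ\|\}$. The mean value theorem and the inequality $1+(s+t)^2\le2(1+s^2)(1+t^2)$ give
$$|T_{\Omega_{\mathcal A}}h_{\mathcal A}(w)-T_{\Omega_{\mathcal A}}h_{\mathcal A}(w')|\le C\,\Omega_{\mathcal A}^2\,\|w-w'\|\,(1+\rho^2/r^2)\,\lambda_{\mathcal A},$$
where
$$\lambda_{\mathcal A}=\mathbb E_g\int h_{\mathcal A}(g,b)\,\frac{\|g\|(1+\|g\|^2)}{1+(b-g\cdot w^\circ)^2/r^2}\,db.$$
These weights are deterministic under our conditioning, and $\sum_{\mathcal A}\lambda_{\mathcal A}\le Crn^{3/2}$.

Project $w$ or $w'$ onto $(V_{\mathcal A}+\mathbb Re_1)^\perp$. The result is a shifted isotropic Gaussian in dimension at least $n-k\ge10$, with coordinate variance at least $r^2$. By Anderson's inequality, the inverse fourth moment of its norm is at most $r^{-4}$. Therefore $\mathbb E\,\Omega_{\mathcal A}^4\le C\Lambda^4/r^4$.

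The $L^4$ norms of $\|w-w'\|$ and $1+\rho^2/r^2$ are at most $C\vartheta r\sqrt n$ and $Cn$, respectively. Hölder's inequality now yields
$$\sum_{\mathcal A}\mathbb E|T_{\Omega_{\mathcal A}}h_{\mathcal A}(w)-T_{\Omega_{\mathcal A}}h_{\mathcal A}(w')|\le C\Lambda^2n^3\vartheta=C\delta.\tag{9}$$
The bounds (7)–(9) are uniform in $\mathcal P$. Adding them proves the lemma. ∎

*Proof of Theorem B.4.* For each $H$ satisfying Lemma B.5, Lemmas B.1 and B.6 give a transcript $\Pi^*$ that is independent of $w_1$. For small $c_0$, the total variation distance in Lemma B.1 is at most $0.01$. Since $x_D\sim N(0,M)$, under $\Pi^*$ we have
$$\Pr\big(|\hat x_D-x_D|\le0.02\sqrt M\big)\le0.02.$$
Including the exceptional matrices $H$, the actual model has $\|\hat x-x\|>0.02\sqrt M$ with probability at least $0.95$, jointly with $\|H\|_F\le10D$.

It remains to normalize the instance. Outside an event of probability $0.02$, we have $|x_D|\le3\sqrt M$ and $\|w\|\le10\sqrt D$. Since $M\ge CN^4$, these imply $\|x\|\le4\sqrt M$.

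Next, $A=\operatorname{diag}(\Gamma,1)\,B$, where $\Gamma$ is the $(N-1)\times(D-1)$ Gaussian matrix with rows $(u_i,g_i)$, and
$$B(x',x'',x_D)=\big(x'+H^\top x'',\ x''/M,\ x''_1-x_D/M\big).$$
Direct inversion gives $\|B\|\le CD$ and $\|B^{-1}\|\le CDM^2$. Outside an event of probability $0.02$, the singular values of $\Gamma$ lie in $[c'/\sqrt D,\,10N]$ for an absolute $c'>0$. This follows from Edelman's bound for a square submatrix and Markov's inequality for $\|\Gamma\|_F^2$.

Thus the singular values of $A$ lie in a deterministic interval whose endpoints have ratio at most $CN^4M^2\le\kappa$. Divide $A$ by the upper endpoint and $x$ by $4\sqrt M$, scaling $b$ accordingly. With probability at least $0.9$, the instance then belongs to $\mathcal K_\kappa$ and the error exceeds $1/200$. ∎

### B.5 Upper bounds: iterative refinement is optimal

**Proposition B.7.** *Let $N\ge D$ and $q'=\lfloor S/(D+L)\rfloor\ge1$. Some $(L,S)$-model satisfies, throughout $\mathcal K_\kappa$,*
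$$\log\frac1{\|\hat x-x\|}\ge\sum_{\ell=1}^L\big(\ell q'-\log(4\kappa N)\big)_+.$$

*Proof.* We maintain an iterate $x^\ell$, computable from the messages, and a deterministic bound $E_\ell\ge\|x-x^\ell\|$. Start with $x^0=0$ and $E_0=1$.

In layer $\ell$, token $i$ sends the next $q'$ binary digits of each entry of $a_i$, viewed as a point of $[-1,1]$. It also sends an $\ell q'$-bit rounding of its residual $b_i-a_i\cdot x^{\ell-1}\in[-E_{\ell-1},E_{\ell-1}]$. This uses at most $(D+L)q'\le S$ bits.

Put $\theta=N2^{-\ell q'}$ and $e=x-x^{\ell-1}$. The decoded matrix $\hat A$ and residual $\hat s$ satisfy
$$\|\hat A-A\|\le\theta,\qquad\|\hat s-Ae\|\le\theta E_{\ell-1}.$$
If $4\kappa\theta>1$, keep the iterate. Otherwise $\hat A$ has full column rank and $\|\hat A^+\|\le2\kappa$. Set $x^\ell=x^{\ell-1}+\hat A^+\hat s$. Then
$$\|x-x^\ell\|=\|\hat A^+(\hat Ae-\hat s)\|\le4\kappa\theta E_{\ell-1}.$$
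In both cases we may take $E_\ell=\min\{1,4\kappa\theta\}E_{\ell-1}$. ∎

**Corollary B.8.** *Let $D\to\infty$ with $N\ge2D$, $L=o(D)$ and $q/\log N\to\infty$. The largest accuracy that an $(L,S)$-model attains with probability at least $1/2$ on Gaussian prompts is $(1+o(1))\,qL(L+1)/2$.*

*Proof.* Theorem B.3 shows that no model does better. Conversely, divide $A$ by $3\sqrt N$ and $x$ by $2\sqrt D$. By the singular value bound in Section B.1, the resulting system lies in $\mathcal K_{20}$ with probability tending to $1$. Apply Proposition B.7, noting that $q'=(1-o(1))q$. ∎

**Corollary B.9.** *There are absolute constants $c>0$ and $D_0$ with the following property. Suppose $D\ge D_0$, $2D\le N\le4D$, $\kappa\ge20$, $0<\varepsilon\le1/200$, and*
$$q\ge\log\big(N\log(\kappa/\varepsilon)\big),\qquad\log\kappa\le cS,\qquad\log(1/\varepsilon)\le cSD.$$
*Then $L^*(\kappa,\varepsilon)=\Theta(\tau)$ with absolute implied constants, where*
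$$\tau=1+\frac{\log\kappa}q+\sqrt{\frac{\log(1/\varepsilon)}q}.$$

*Proof.* For the upper bound, take $L=\lceil32\tau\rceil$. The hypotheses give $L\le D$, so $q'\ge q/4$. They also give $\log(4\kappa N)\le\log\kappa+2q\le qL/16$. Each term with $\ell\ge L/2$ in Proposition B.7 is therefore at least $qL/16$. Their sum is at least $qL^2/32\ge\log(1/\varepsilon)$.

For the lower bound, let $L=L^*$. The upper bound implies $\log(NL)\le Cq$. A rescaled Gaussian prompt lies in $\mathcal K_{20}\subseteq\mathcal K_\kappa$ with probability at least $1/2$. Theorem B.3 thus gives $\log(1/\varepsilon)\le CqL^2$.

Finally, suppose $qL\le c'\log\kappa$ for a sufficiently small absolute constant $c'$. Both conditions in (3) then hold, because $N\le4D$ and $q\ge\log(N\log\kappa)$. This contradicts Theorem B.4. Hence $L\ge c'\log\kappa/q$, and together with $L\ge1$ these bounds give $L=\Omega(\tau)$. ∎
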